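\documentclass[10pt,letterpaper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\calQ}{\mathcal{Q}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bs}{\mathbf{s}}

\title{Privacy Against Statistical Inference via Linear Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Calmon and Fawaz proved that a privacy preserving mapping with the least
average or maximum information leakage under a distortion constraint can be
found by convex programming. We give one elementary proof for both metrics.
When the adversary's belief is held fixed, the cost he pays on each output is
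linear in the mapping. It follows that his average gain is a sum of suprema of
linear functions, and that a bound on his maximum gain is a system of linear
inequalities. This holds for any cost function that is bounded below, and the
passage to entropy takes one application of $\ln t\le t-1$. We also give a
short proof of their theorem that differential privacy places no bound on
information leakage.
\end{abstract}

\section{Introduction}

\subsection{Motivation}

A user who shares data with a service also reveals something about every
private attribute correlated with that data. Randomizing the data limits the
disclosure, but degrades the service. Calmon and Fawaz \cite{CF} measured the
disclosure by how much it lowers an adversary's inference cost. Their main
result \cite[Theorems 1 and 2]{CF} is that, for the self-information cost,
the best randomization can be computed by convex programming. It has two
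parts, one for the average output and one for the most revealing output.

The usual proofs first carry out the adversary's minimization, which produces
a nonlinear entropy expression, and then study the curvature of that
expression. The second step can be dropped. Before the minimization is carried
out, every quantity in the problem is linear in the mapping.

\subsection{Contributions}

First, we describe the average and the maximum cost gain by a single family of
linear functions (Proposition~\ref{prop:linear}). The proof consists of
clearing a denominator. It covers the general design problem posed in
\cite[Section III]{CF}, which is analyzed there only for the self-information
cost.

Second, we deduce both parts of the main result of \cite{CF}
(Theorems~\ref{thm:avg} and~\ref{thm:max}). The only further step is to check
that the least expected self-information cost is the entropy. The framework
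needs this fact anyway to arrive at its two metrics, and we prove it in full.
We do not use the convexity of $x\log x$, perspective functions, Jensen's
inequality, the log-sum inequality or the chain rule. Outputs of probability
zero are covered by the same formulas, which also show that the optima exist.

Finally, we reprove the separation from differential privacy
\cite[Theorem 4]{CF} without any information inequality.

\subsection{Related Work}

We know of four earlier routes to the convexity of these design problems.
\begin{enumerate}
\item The proof in \cite{CF} starts from the convexity of $x\log x$ and
invokes the theorem that the perspective of a convex function is convex
\cite{BV}. It then discusses the boundary of the simplex separately.
\item Later accounts, such as \cite[Section II-A]{TWI} and
\cite[Proposition 2]{RCP}, quote the convexity of mutual information in the
channel. That fact is the substance of the average case. Its proof in
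\cite[Section 2.7]{CT} passes through Jensen's inequality, the log-sum
inequality and the joint convexity of relative entropy.
\item A standard alternative selects one of two mappings by a coin toss and
reveals the coin to the adversary. It needs the chain rule in addition to the
nonnegativity of mutual information, which rests on the inequality of
Lemma~\ref{lem:gibbs} below.
\item Alvim et al.\ \cite[Theorem 2]{ACKP} and Khouzani and Malacaria
\cite{KM} treat average leakage for general measures of uncertainty. They
take the convexity or concavity of the measure as a hypothesis, which must
then be verified for entropy.
\end{enumerate}

The ideas that we use instead are classical. Viewing a Bayes risk as an
infimum of linear functions belongs to statistical decision theory
\cite{DeGroot,GD}, and reading convexity off a variational formula is a
standard technique \cite{BV}. Lemma~\ref{lem:gibbs} is Gibbs' inequality, with
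its usual proof. Summed over the outputs, it gives the variational formula for
mutual information of Arimoto and Blahut \cite{Arimoto,Blahut}, which Tripathy
et al.\ \cite{TWI} use to train privacy mechanisms. Closest to
Proposition~\ref{prop:linear} is the work of Shokri et al.\ \cite{Shokri} on
location privacy. They maximize the average error of an adversary with
finitely many guesses by a linear program with one constraint for each output
and guess; see also \cite[Eq.~(6)]{OTP}.

Our contribution is the observation that this linear description already
proves both theorems of \cite{CF}. The original proofs are short, and the
simplification lies in the steps removed, not in a new tool. We have not seen
the two theorems proved this way, although a specialist may regard the average
case as folklore.

Section~\ref{sec:setup} fixes the model, and Section~\ref{sec:general} gives
the linear description. Section~\ref{sec:results} proves the main result.
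Section~\ref{sec:compare} treats differential privacy, and
Section~\ref{sec:concl} concludes.

\section{General setup and threat model}\label{sec:setup}

We recall the model of \cite{CF}. Alphabets are finite, $\log$ is in base $2$,
and a term $x\log(x/z)$ is zero when $x=0$.

\subsection{General setup}

Alice holds data $Y\in\calY$ that is correlated with a secret $S\in\calS$.
The joint distribution $p_{S,Y}$ is fixed, and we discard values of $S$ that
have probability zero. She sends Bob a randomized version $U\in\calU$ of $Y$,
so that $S\to Y\to U$ is a Markov chain.

\begin{defn}
A \emph{privacy preserving mapping} is a transition probability $p_{U|Y}$.
Given $d:\calY\times\calU\to[0,\infty)$, its \emph{distortion} is
\begin{equation}\label{eq:dist}
\mathbb{E}[d(Y,U)]=\sum_{y,u}p_Y(y)\,p_{U|Y}(u|y)\,d(y,u).
\end{equation}
\end{defn}

The mappings form a compact convex set. Each of them determines
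\begin{equation}\label{eq:link}
p_{U|S}(u|s)=\sum_y p_{Y|S}(y|s)\,p_{U|Y}(u|y)\qquad\forall u,s.
\end{equation}
Throughout, $p_{S,U}(s,u)$ stands for $p_S(s)p_{U|S}(u|s)$, and $p_U(u)$
stands for $\sum_s p_{S,U}(s,u)$. Both are linear in $p_{U|S}$, and hence in
the mapping.

\subsection{Threat model}

Bob knows $p_{S,Y}$ and the mapping. He picks a belief $q$ from a nonempty set
$\calQ$ and pays $C(S,q)$, where $C$ is real valued and bounded below. His
least expected costs before and after seeing $U=u$ are
\begin{equation}\label{eq:costs}
c_0^*=\inf_{q\in\calQ}\sum_s p_S(s)\,C(s,q),\qquad
c_u^*=\inf_{q\in\calQ}\sum_s\frac{p_{S,U}(s,u)}{p_U(u)}\,C(s,q).
\end{equation}
His average and maximum cost gains are
\begin{equation}\label{eq:gains}
\Delta C=c_0^*-\sum_u p_U(u)\,c_u^*,\qquad
\Delta C^*=c_0^*-\min_u c_u^*.
\end{equation}
In \eqref{eq:costs} and \eqref{eq:gains}, $u$ ranges over the outputs of
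positive probability. Since Bob may use the same belief for every output,
$0\le\Delta C\le\Delta C^*$.

\section{A linear formulation for the privacy-accuracy tradeoff}
\label{sec:general}

\subsection{The tradeoff as an optimization problem}

Fix a distortion level $\Delta$ that at least one mapping meets. Alice's
problem is
\begin{equation}\label{eq:problem}
\min_{p_{U|Y}}\ \Delta C\ \text{ or }\ \Delta C^*
\qquad\text{s.t.}\quad \mathbb{E}[d(Y,U)]\le\Delta .
\end{equation}

We use two elementary facts. A supremum of linear functions is convex and
lower semicontinuous, because its epigraph is an intersection of closed
half-spaces, and both properties pass to finite sums. A function that is lower
semicontinuous, i.e., has closed sublevel sets, attains its minimum on any
nonempty compact set.

\subsection{Fixing the adversary's belief}

For $u\in\calU$ and $q\in\calQ$, let
\[
L_{u,q}=\sum_s p_{S,U}(s,u)\,C(s,q).
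\]
The numbers $C(s,q)$ are constants, so $L_{u,q}$ is a \emph{linear} function
of $p_{U|S}$, and hence of the mapping.

\begin{prop}\label{prop:linear}
For every mapping and every real $\epsilon$,
\begin{gather}
\Delta C=c_0^*+\sum_{u\in\calU}\ \sup_{q\in\calQ}\,(-L_{u,q}),
\label{eq:avg}\\
\Delta C^*\le\epsilon\iff
L_{u,q}\ge(c_0^*-\epsilon)\,p_U(u)\quad\forall u\in\calU,\ q\in\calQ.
\label{eq:max}
\end{gather}
Consequently $\Delta C$ is convex, the mappings with $\Delta C^*\le\epsilon$
form a compact convex set, and both minima in \eqref{eq:problem} are attained.
\end{prop}

\begin{proof}
If $p_U(u)>0$, clearing the denominator in \eqref{eq:costs} gives
$p_U(u)c_u^*=\inf_q L_{u,q}$. If $p_U(u)=0$, every $L_{u,q}$ vanishes, so $u$
adds nothing to \eqref{eq:avg} and imposes only $0\ge0$ in \eqref{eq:max}.
This proves both formulas. By the first, $\Delta C$ is convex and lower
semicontinuous. By the second, the sublevel sets of $\Delta C^*$ are cut out
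by closed half-spaces. The feasible set of \eqref{eq:problem} is compact, so
both minima exist.
\end{proof}

\section{Privacy-accuracy tradeoff results}\label{sec:results}

We now show that the two programs of \cite{CF} are \eqref{eq:avg} and
\eqref{eq:max}, written out for one particular cost.

\subsection{The self-information cost function}

Let $C(s,q)=-\log q(s)$, where $\calQ$ is the set of strictly positive
distributions on $\calS$. Allowing zeros in $q$ would not change
\eqref{eq:costs}, since any $q$ can be mixed with an arbitrarily small amount
of the uniform distribution.

\begin{lem}[Gibbs' inequality]\label{lem:gibbs}
If $x_s\ge0$ for all $s\in\calS$ and $z=\sum_s x_s$, then
\[
\sup_{q\in\calQ}\ \sum_s x_s\log q(s)=\sum_s x_s\log\frac{x_s}{z}.
\]
\end{lem}

\begin{proof}
Both sides vanish if $z=0$. Otherwise, $\ln t\le t-1$ gives
\[
\sum_{s:\,x_s>0}x_s\ln\frac{z\,q(s)}{x_s}
\le\sum_{s:\,x_s>0}\bigl(z\,q(s)-x_s\bigr)\le z-z=0,
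\]
and the leftmost sum tends to $0$ as $q\to x/z$.
\end{proof}

Taking $x=p_S$ gives $c_0^*=H(S)$, and taking $x=p_{S|U}(\cdot|u)$ gives
$c_u^*=H(S|U=u)$. Taking $x=p_{S,U}(\cdot,u)$ gives
\begin{equation}\label{eq:key}
\sum_s p_{S,U}(s,u)\log\frac{p_{S,U}(s,u)}{p_U(u)}
=\sup_{q\in\calQ}\,(-L_{u,q}).
\end{equation}
In the two programs below, the unknowns $p_{U|Y}$ and $p_{U|S}$ range over
transition probabilities.

\subsection{Average information leakage}

\begin{defn}[\cite{CF}]
The \emph{average information leakage} is $I(S;U)$. It equals $\Delta C$ for
the self-information cost.
\end{defn}

\begin{thm}[{\cite[Theorem 1]{CF}}]\label{thm:avg}
The program
\begin{align*}
\min_{p_{U|Y},\,p_{U|S}}\quad&
\sum_{u,s}p_S(s)\,p_{U|S}(u|s)\log\frac{p_{U|S}(u|s)}{p_U(u)}\\
\text{\normalfont s.t.}\quad&
\mathbb{E}[d(Y,U)]\le\Delta\quad\text{\normalfont and}\quad\eqref{eq:link}
\end{align*}
is convex and has a solution. Its solutions are exactly the mappings of least
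average information leakage among those with distortion at most $\Delta$.
\end{thm}

\begin{proof}
The constraints are linear, and under \eqref{eq:link} the objective is
$I(S;U)$. Substituting $p_{U|S}=p_{S,U}/p_S$ in the logarithm and using
\eqref{eq:key}, the objective becomes $H(S)+\sum_u\sup_q(-L_{u,q})$, which is
convex. A solution exists by Proposition~\ref{prop:linear}.
\end{proof}

\subsection{Maximum information leakage}

\begin{defn}[\cite{CF}]
The \emph{maximum information leakage} is the largest value of
$H(S)-H(S|U=u)$ over outputs of positive probability. It equals $\Delta C^*$
for the self-information cost. Its minimum $\epsilon^*$ over mappings with
distortion at most $\Delta$ is the \emph{minmax information leakage}.
\end{defn}

This minimum exists by Proposition~\ref{prop:linear}. It lies in $[0,H(S)]$,
since $\Delta C^*\ge0$ and the cost is nonnegative.

\begin{thm}[{\cite[Theorem 2]{CF}}]\label{thm:max}
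Let $\epsilon\ge0$ and $\delta=H(S)-\epsilon$. The program
\begin{align}
\min_{p_{U|Y},\,p_{U|S}}\quad&\mathbb{E}[d(Y,U)]\nonumber\\
\text{\normalfont s.t.}\quad&\eqref{eq:link}\quad\text{\normalfont and}\quad
\delta\,p_U(u)+\sum_s p_{S,U}(s,u)\log\frac{p_{S,U}(s,u)}{p_U(u)}\le0
\quad\forall u\label{eq:constr}
\end{align}
is convex and has a solution. Its value $D(\epsilon)$ is the least distortion
of a mapping with maximum information leakage at most $\epsilon$, and every
solution for $\epsilon=\epsilon^*$ achieves the minmax information leakage.
A line search over $[0,H(S)]$ that solves $k$ of these programs returns a
mapping with distortion at most $\Delta$ and maximum information leakage at
most $\epsilon^*+2^{-k}H(S)$.
\end{thm}

\begin{proof}
By \eqref{eq:key}, the left side of the inequality in \eqref{eq:constr} is
$\sup_q\,(\delta p_U(u)-L_{u,q})$, which is convex. The rest of the program is
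linear. By \eqref{eq:max}, the feasible mappings are exactly those with
$\Delta C^*\le\epsilon$. They form a compact set that contains the constant
mappings, so $D(\epsilon)$ is attained.

It follows that $D(\epsilon)\le\Delta$ if and only if some mapping meets both
the leakage bound and the distortion bound, that is, if and only if
$\epsilon\ge\epsilon^*$. In particular, a solution for $\epsilon^*$ is minmax
optimal. Now bisect $[0,H(S)]$ using the test $D(\epsilon)\le\Delta$, and keep
a mapping that meets both bounds at the right endpoint. Initially, any mapping
with distortion at most $\Delta$ will do. After $k$ steps the interval
contains $\epsilon^*$ and has length $2^{-k}H(S)$.
\end{proof}

This completes the proof of the main result. The next two remarks are not
needed for it.

\begin{remark}
One may prefer to give a solver $p_U$ as a separate unknown, tied to $p_{U|S}$
by a linear equation. The functions in both programs are then convex even off
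that constraint, because
\[
x\ln(x/z)=\sup_{r>0}\,(x\ln r+x-rz)\qquad(x,z\ge0).
\]
For $x,z>0$ this is $\ln t\le t-1$ with $t=rz/x$, with equality at $t=1$. Both
sides are $0$ if $x=0$, and both are $+\infty$ if $z=0<x$.
\end{remark}

\begin{remark}
The line search appears because $\Delta C^*$ itself need not be convex. Let
$S=Y$ be a fair bit. Releasing $Y$ has maximum leakage $1$, and always
releasing an erasure symbol has maximum leakage $0$. The average of these two
mappings has maximum leakage $1$.
\end{remark}

\section{Comparison of privacy metrics}\label{sec:compare}

In this section the secret is a database $\bS=(S_1,\dots,S_n)\in\calS^n$, and
Alice observes it directly.

\begin{defn}[\cite{DMNS}]
A mapping $p_{U|\bS}$ is \emph{$\epsilon$-differentially private} if
$\Pr(U\in B|\bS=\bs)\le e^{\epsilon}\Pr(U\in B|\bS=\bs')$ whenever
$B\subseteq\calU$ and the databases $\bs,\bs'$ differ in at most one entry.
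\end{defn}

The next theorem is proved in \cite{CF} by adding Laplace noise to a count,
bounding a decoding error, and converting that bound into one on mutual
information. We instead release one sample from a smoothed histogram. This
mechanism is known \cite[Section 4.1]{WZ}, \cite{TGSK}, and so is the idea of
attacking differential privacy through correlated entries \cite{KiM}.

\begin{thm}[{\cite[Theorem 4]{CF}}]\label{thm:dp}
Given $\epsilon>0$ and $\delta\ge0$, one can choose $n$, finite alphabets, a
prior $p_{\bS}$ and an $\epsilon$-differentially private mapping so that
$I(\bS;U)\ge\delta$. Moreover, the probability that Bob recovers the whole
database can be made arbitrarily close to $1$.
\end{thm}

\begin{proof}
Fix an integer $m>2^\delta$ and let $\calS=\calU=\{1,\dots,m\}$. Writing
$N_u(\bs)$ for the number of entries of $\bs$ equal to $u$, set
\[
p_{U|\bS}(u|\bs)=\frac{1+\epsilon N_u(\bs)}{m+\epsilon n}.
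\]
Each numerator is at least $1$, and changing one entry changes it by at most
$\epsilon$. Each probability therefore grows by a factor of at most
$1+\epsilon\le e^\epsilon$, which gives differential privacy.

Let $\bS=(X,\dots,X)$ with $X$ uniform on $\calS$. Then
$\Pr(U=X)=(1+\epsilon n)/(m+\epsilon n)\to1$ as $n\to\infty$, so the law of
$(X,U)$ tends to that of $(X,X)$. Mutual information is continuous on a fixed
finite alphabet, and hence $I(\bS;U)=I(X;U)\to\log m>\delta$.
\end{proof}

\begin{remark}
For the bound $I(\bS;U)\ge\delta$ alone, a folklore example is equally short:
apply randomized response to each of $n$ independent fair bits. That example
does not give the recovery of the database, which \cite{CF} obtains in the
discussion following their theorem.
\end{remark}

\section{Conclusions}\label{sec:concl}

Both convex programs of Calmon and Fawaz follow from the linearity of the cost
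that a fixed belief incurs on a fixed output. Summing over outputs gives the
average case, and constraining each output gives the maximum case. The
logarithm enters only in evaluating the supremum over beliefs, so the same
argument applies to every real cost function that is bounded below.

\begin{thebibliography}{99}

\bibitem{CF} F. du Pin Calmon and N. Fawaz, ``Privacy against statistical
inference,'' in \emph{Proc. 50th Allerton Conf.}, 2012. arXiv:1210.2123.

\bibitem{BV} S. Boyd and L. Vandenberghe, \emph{Convex Optimization}.
Cambridge University Press, 2004.

\bibitem{TWI} A. Tripathy, Y. Wang, and P. Ishwar, ``Privacy-preserving
adversarial networks,'' arXiv:1712.07008.

\bibitem{RCP} M. Romanelli, K. Chatzikokolakis, and C. Palamidessi, ``Optimal
obfuscation mechanisms via machine learning,'' arXiv:1904.01059.

\bibitem{CT} T. M. Cover and J. A. Thomas, \emph{Elements of Information
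Theory}, 2nd ed. Wiley, 2006.

\bibitem{ACKP} M. S. Alvim, K. Chatzikokolakis, Y. Kawamoto, and
C. Palamidessi, ``Information leakage games,'' arXiv:1705.05030.

\bibitem{KM} MHR. Khouzani and P. Malacaria, ``Optimal channel design: A game
theoretical analysis,'' \emph{Entropy}, vol. 20, no. 9, art. 675, 2018.

\bibitem{DeGroot} M. H. DeGroot, ``Uncertainty, information, and sequential
experiments,'' \emph{Ann. Math. Statist.}, vol. 33, pp. 404--419, 1962.

\bibitem{GD} P. D. Gr\"unwald and A. P. Dawid, ``Game theory, maximum entropy,
minimum discrepancy and robust Bayesian decision theory,'' \emph{Ann.
Statist.}, vol. 32, pp. 1367--1433, 2004.

\bibitem{Arimoto} S. Arimoto, ``An algorithm for computing the capacity of
arbitrary discrete memoryless channels,'' \emph{IEEE Trans. Inf. Theory},
vol. 18, pp. 14--20, 1972.

\bibitem{Blahut} R. E. Blahut, ``Computation of channel capacity and
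rate-distortion functions,'' \emph{IEEE Trans. Inf. Theory}, vol. 18,
pp. 460--473, 1972.

\bibitem{Shokri} R. Shokri, G. Theodorakopoulos, C. Troncoso, J.-P. Hubaux,
and J.-Y. Le Boudec, ``Protecting location privacy: Optimal strategy against
localization attacks,'' in \emph{Proc. ACM CCS}, 2012.

\bibitem{OTP} S. Oya, C. Troncoso, and F. P\'erez-Gonz\'alez, ``Back to the
drawing board: Revisiting the design of optimal location privacy-preserving
mechanisms,'' in \emph{Proc. ACM CCS}, 2017. arXiv:1705.08779.

\bibitem{DMNS} C. Dwork, F. McSherry, K. Nissim, and A. Smith, ``Calibrating
noise to sensitivity in private data analysis,'' in \emph{Proc. TCC}, 2006.

\bibitem{WZ} L. Wasserman and S. Zhou, ``A statistical framework for
differential privacy,'' \emph{J. Amer. Statist. Assoc.}, vol. 105, 2010.
arXiv:0811.2501.

\bibitem{TGSK} N. Tasnim, A. Gilani, L. Sankar, and O. Kosut,
``Reveal-or-obscure: A differentially private sampling algorithm for discrete
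distributions,'' arXiv:2504.14696.

\bibitem{KiM} D. Kifer and A. Machanavajjhala, ``No free lunch in data
privacy,'' in \emph{Proc. ACM SIGMOD}, 2011.

\end{thebibliography}
\end{document}
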